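# The root-$n$ threshold for jump-to-reference estimation when visits are smooth in the past but rough in the current outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiply robust estimator of the jump-to-reference (J2R) treatment effect is $n^{1/2}$-consistent when its nuisance functions converge fast enough in pairs. Two of these functions, the post-baseline propensity score and the response probability, depend on the latest outcome. Their rates therefore restrict the shape of the outcome distribution and of the dropout rule. We study how far these restrictions can be relaxed, assuming a fixed number of visits, monotone dropout, bounded variables and densities, and strict positivity. The law of each visit is $\alpha$-Hölder in the earlier history and otherwise arbitrary in the current $q$-dimensional outcome. The outcome means are $\beta$-Hölder in a history of dimension at most $D$. In this model, neither the propensity score nor the response probability can be estimated at a guaranteed polynomial rate. We nevertheless construct an estimator that is uniformly $n^{1/2}$-consistent and attains the efficiency bound if $\beta>q/2$ and $\alpha+\beta>D/2$. No estimator is uniformly $n^{1/2}$-consistent if either inequality is strictly reversed. For scalar outcomes and enough smoothness in the past, $\beta>1/2$ thus suffices for any fixed number $t$ of visits. If the outcome densities may also be rough in one baseline score, $\beta\ge t/4$ becomes necessary for $t\ge3$.

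**keywords:** Calibration, control-based imputation, longitudinal clinical trial, minimax lower bound, semiparametric theory.

## 1 Introduction

Control-based imputation completes the record of a treated dropout by using control patients with the same history (Carpenter et al., 2013). Liu et al. (2021) give a nonparametric formulation under the name J2R, derive the efficient influence function (EIF) of the average treatment effect (ATE), and propose a multiply robust estimator. Their estimator uses four sets of nuisance functions:

(a) the *propensity score* given the history at each visit;

(b) the *response probability* at each visit;

(c) the sequential *outcome means*;

(d) the *pattern means* of the treated group.

If these converge with exponents $c_e,c_\pi,c_\mu,c_g$, their Corollary 2 bounds the error by $O_{\mathbb P}(n^{-1/2}+n^{-c})$, where
$$c=\min(c_e+c_\mu,\;c_e+c_\pi,\;c_\mu+c_\pi,\;c_e+c_g).\tag{1}$$

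Model (a) differs from an ordinary propensity score. It conditions on outcomes measured after randomization, so it is not known by design. By Bayes' rule, it contains the ratio of the outcome densities in the two groups. A rate for (a) is therefore an assumption about the shape of those densities, which an analysis under missingness at random does not need. A rate for (b) likewise restricts how dropout responds to the latest score. We ask whether the J2R effect can be estimated efficiently without either restriction.

Existing theory suggests that the price would be high. Sequentially robust estimators also rely on products of nuisance errors (Luedtke et al., 2017; Rotnitzky et al., 2017). For related functionals, such products cannot be improved when only the sizes of the errors are known (Balakrishnan et al., 2023; Bonvini et al., 2024). For a single regression with $\beta$-smooth mean and $\alpha$-smooth weight in dimension $D$, higher order estimators are efficient when $\alpha+\beta>D/2$, and this threshold is sharp (Robins et al., 2008, 2009; Liu et al., 2017). There the weight is smooth in every argument. For a weight with no smoothness, these results and those on minimax balancing (Hirshberg and Wager, 2021) require $\beta>D/2$. This requirement grows with every visit.

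We show that the roughness need not accumulate over visits. Suppose that each visit depends $\alpha$-smoothly on the *earlier* history, with no smoothness in the current outcome. The J2R weights may then be rough in every post-baseline coordinate, and (1) guarantees no rate at all. Our main result is that the threshold for $n^{1/2}$-consistency is $\sigma=1/2$, where
$$\sigma=\min\left(\frac{\beta}{q},\;\frac{\alpha+\beta}{D}\right).\tag{2}$$
Above the threshold, we attain the efficiency bound of Liu et al. (2021). Below it, the minimax risk is polynomially larger than $n^{-1/2}$. The second term in (2) is the classical one for weights that are smooth in all arguments. The only added cost is the first term, which involves the dimension of a single visit. To our knowledge, this threshold is new. Two further lower bounds show that it fails under two natural weakenings of smoothness in the past.

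The main tool is a sequence of calibrations in which the outcome grid becomes coarser while the history grid becomes finer. The resulting weights are balanced at all these resolutions at once, and the balance survives multiplication across visits.

Several ingredients come from earlier work. Trading resolution between coordinates goes back to Smolyak (1963). Smoothness in the conditioning variable is used in conditional independence testing by Neykov et al. (2021). We use the sequential regressions of Bang and Robins (2005), the undersmoothed fits on separate samples of Newey and Robins (2018), and a version of the series correction to an inverse Gram matrix of Liu et al. (2017).

Section 2 states the model and treats calibration at one visit. Section 3 builds the longitudinal estimator. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Web Appendices.

## 2 Calibration at a single visit

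### 2.1 Notation and assumptions

Fix the number of follow-up visits $t\ge2$ and write $T=t-1$. Let $A$ be the binary treatment and $X\in[0,1]^d$ the baseline covariates, with $d\ge1$. The intermediate outcomes are $Y_1,\dots,Y_T\in[0,1]^q$, and the endpoint is $Y_t\in[0,1]$. Put $H_0=X$, $H_s=(X,Y_1,\dots,Y_s)$ and $D=d+qT$. The response indicators satisfy $1=R_0\ge R_1\ge\dots\ge R_t$, and $Y_s$ is observed when $R_s=1$. We have $n$ independent observations from a law $\mathbb P$, and $\mathbb P_n$ denotes their empirical average.

The propensity score and the response probability are
$$e(H_s)=\mathrm P(A=1\mid H_s,R_s=1),\qquad \pi_{s+1}(a,H_s)=\mathrm P(R_{s+1}=1\mid H_s,R_s=1,A=a).$$
The control outcome means are $\mu_t=Y_t$ and $\mu_s(H_s)=\mathrm E(\mu_{s+1}\mid H_s,R_{s+1}=1,A=0)$. Define the imputed endpoint and its treated mean by
$$Y^*=R_tY_t+\sum_{s=0}^{T}R_s(1-R_{s+1})\mu_s(H_s),\qquad m(X)=\mathrm E(Y^*\mid X,A=1).$$
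The function $m$ aggregates the pattern means. By Theorem 5 of Liu et al. (2021), their causal assumptions identify the ATE under J2R as
$$\tau=\mathrm E\{m(X)-\mu_0(X)\}.$$
We take this functional as the target.

Let $p$ be the density of $X$. For $1\le s\le T$, let $f_s^a(y\mid h)$ be the density of $Y_s$ given $H_{s-1}=h$, $R_s=1$ and $A=a$. Fix $\alpha,\beta>0$, $0<\varepsilon\le1/4$ and $L\ge2$. A function is *$\gamma$-smooth* if its derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

**Assumption 1 (Positivity).** The densities $p$ and $f_s^a$ take values in $[\varepsilon,1/\varepsilon]$. The probabilities $e(X)$ and $\pi_s(a,H_{s-1})$ take values in $[\varepsilon,1-\varepsilon]$.

**Assumption 2 (Smoothness in the past).** The functions $e(x)$ and $\pi_1(a,x)$ are $\alpha$-smooth. For each $a$, each $1\le s\le T$ and each fixed $y$, the functions $h\mapsto f_s^a(y\mid h)$ and $h\mapsto\pi_{s+1}(a,h,y)$ are $\alpha$-smooth.

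Assumption 2 requires only measurability in $y$. For example, it allows
$$f_s^a(y\mid h)\propto f_{s,0}^a(y)\exp\{y^{\mathrm T}\vartheta_s^a(h)\}$$
with smooth $\vartheta_s^a$ and an unspecified reference density, as in Rathouz and Gao (2009). It also allows the log odds of dropout to be a smooth function of the earlier history plus any bounded function of the latest outcome. It excludes location shifts of a discontinuous error density.

**Assumption 3 (Smooth outcome means).** The functions $\mu_0,\dots,\mu_T$ and $m$ are $\beta$-smooth.

When $\beta\le\alpha$, Assumption 3 follows from Assumption 2, with a larger $L$, if the regression of $Y_t$ on $H_T$ among the completers of each group is $\beta$-smooth.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Norms of functions refer to Lebesgue measure, and the norm of a collection is the sum of the norms. Constants $c,C>0$ may change from line to line. They may depend on the fixed model and tuning parameters, but not on $n$ or $\mathbb P$. Bounds are stated for all sufficiently large $n$.

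**Theorem 1.** *For any sequences of estimators of $e(H_T)$ and $\pi_t(a,H_T)$, there is a single law in $\mathcal P$ at which neither $L_2$ error is $O_{\mathbb P}(n^{-c})$ for any $c>0$.*

Thus no choice of learners guarantees a positive exponent in (1) on $\mathcal P$.

### 2.2 Multiresolution calibration

Fix a visit $1\le s\le T$. Given the past, a control patient has outcome $y$ and remains in the study with sub-density
$$k_s=f_s^0\,\pi_{s+1}(0,\cdot).$$
Under J2R these patients must represent three targets:
$$f_s^{\rm on}=f_s^1\,\pi_{s+1}(1,\cdot),\qquad f_s^{\rm off}=f_s^1\{1-\pi_{s+1}(1,\cdot)\},\qquad f_s^{\rm ref}=f_s^0 .$$
The targets describe treated patients who stay, treated patients who leave, and all controls seen at visit $s$. Dividing them by $k_s$ gives the ideal weights $w_s^{\rm on}$, $w_s^{\rm off}$ and $w_s^{\rm ref}$. Since these weights cannot be learned at a useful rate, we construct substitutes.

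Choose integers $r\ge\max(\alpha,\beta)$ and $J\ge1$, and a number $0<\eta<1$. Set
$$N=\lfloor n^{(1-\eta)/(qDJ)}\rfloor,\qquad K=N^{qDJ},\qquad b_j=N^{-qj},\qquad \ell_j=N^{-DJ+(D-q)j}\quad(0\le j\le J).$$
The history mesh $b_j$ decreases from $1$ to $K^{-1/D}$. The outcome mesh $\ell_j$ increases from $K^{-1/q}$ to $K^{-1/D}$. For every $j$,
$$\ell_j\le b_j,\qquad b_j^{D-q}\ell_j^q=1/K\asymp n^{-(1-\eta)}.$$

Let $\mathcal U_j$ consist of the functions of $y$ that are polynomials of degree at most $2r$ on each grid cube of side $\ell_j$. Let $\mathcal V_j$ be spanned by the products of a member of $\mathcal U_j$ and a piecewise polynomial in $h$ of degree at most $jr$ and mesh $b_j$. Each $\mathcal V_j$ has dimension $O(K)$.

For the targets on, off and ref, let $(a,I)$ be $(1,R_{s+1})$, $(1,1-R_{s+1})$ and $(0,1)$, respectively. Attach to each subject an independent uniform variable $U\in[0,1]^q$, and put $\tilde H_s=(H_{s-1},U)$. Start from $w^{(0)}=0$. For $j=1,\dots,J$, define $\tilde f_j,c_j\in\mathcal V_j$ and $w^{(j)}=w^{(j-1)}+c_j$ by requiring, for all $g\in\mathcal V_j$,
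$$\mathrm E\{1(A=a)R_s\,(\tilde f_jg)(\tilde H_s)\}=\mathrm E\{1(A=a)R_sI\,g(H_s)\},\tag{3}$$
$$\mathrm E\{(1-A)R_{s+1}\,(w^{(j)}g)(H_s)\}=\mathrm E\{(1-A)R_s\,(\tilde f_jg)(\tilde H_s)\}.\tag{4}$$
Equation (3) approximates the target at resolution $j$, and (4) recalibrates the current weight to that approximation. The substitute weight is $\bar w=w^{(J)}$.

**Theorem 2.** *Under Assumptions 1 and 2, let $f$ be any of the three targets. Then $\|\bar w\|_\infty\le C$, and for every $1\le j\le J$, every $h$ and every $u\in\mathcal U_j$,*
$$\left|\int(k_s\bar w-f)(h,y)\,u(y)\,dy\right|\le C\,b_j^{\alpha}\,\|u\|_1 .\tag{5}$$
*Moreover, $\|\bar w-f/k_s\|_2\to0$ at each fixed law.*

The order of the calibrations matters. Step $j+1$ corrects an imbalance that is already of size $b_j^\alpha$, so it preserves the balance reached at step $j$ up to a constant factor.

## 3 Longitudinal data with monotone missingness

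### 3.1 The EIF in product form

Put $v_1=1/e(X)$, $v_0=1/[\{1-e(X)\}\pi_1(0,X)]$ and $w_0=\pi_1(1,X)v_0$. For $0\le s\le T$, define
$$W_s=w_0\left\{\sum_{j=1}^{s}\Big(\prod_{1\le u<j}w_u^{\rm on}\Big)w_j^{\rm off}\prod_{j<u\le s}w_u^{\rm ref}-\prod_{1\le u\le s}w_u^{\rm ref}\right\}.\tag{6}$$
The $j$th summand represents treated patients last seen at visit $j$. Substituting Lemma S2 of Liu et al. (2021) into their Theorem 6 shows that the EIF is $\varphi-\tau$, where
$$\varphi=Av_1(Y^*-m)+m-\mu_0+(1-A)\sum_{s=0}^TR_{s+1}W_s(\mu_{s+1}-\mu_s).\tag{7}$$
We regard $\varphi$ as a function of the weights $\omega=(v_1,W_0,\dots,W_T)$ and the means $\theta=(\mu_0,\dots,\mu_T,m)$. The means also enter through $Y^*$.

### 3.2 Estimation based on the calibrated weights

Let $\mathcal S_j$ denote the piecewise polynomials of degree at most $r$ on cubes of side $\ell_j$, in the dimension of the relevant history. We first define population versions of all nuisance functions.

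Start from $\bar\mu_t=Y_t$. Let $\bar\mu_s\in\mathcal S_J$ be the population least squares fit of $\bar\mu_{s+1}$ on $H_s$ among controls with $R_{s+1}=1$. Let $\bar m,\bar\pi\in\mathcal S_J$ be the fits on $X$, among treated subjects, of the resulting imputed endpoint $\bar Y^*$ and of $R_1$. Let $\bar v_1,\bar v_0\in\mathcal S_J$ solve
$$\mathrm E\{A(\bar v_1g)(X)\}=\mathrm E\{(1-A)R_1(\bar v_0g)(X)\}=\mathrm E\{g(X)\},\qquad g\in\mathcal S_J .$$
Insert $\bar w_0=\bar\pi\bar v_0$ and the weights of Section 2.2 into (6). This defines $\bar\omega$ and $\bar\theta$, and hence $\bar\varphi$ through (7).

Each of these equations, including (3) and (4), separates over cells $\mathcal C$ of volume at least $1/K$. Its solution has the form $\psi^{\mathrm T}\Gamma^{-1}\gamma$, where $\psi$ is the local polynomial basis, orthonormal under the uniform law on the cell. The entries of the Gram matrix $\Gamma$ and the vector $\gamma$ are sums of *cell averages*
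$$(\mathcal Ag)(z)=|\mathcal C|^{-1}\,\mathrm E\{\Xi\,1(Z\in\mathcal C)\,g(Z')\},\qquad z\in\mathcal C.\tag{8}$$
Here $Z'$ is some $H_s$ or $\tilde H_s$, and $Z$ is a subvector of $Z'$. The observed variable $\Xi\in[0,1]$ vanishes unless $Z'$ is observed. The function $g$ is built from known functions and functions already defined. By Assumption 1, all eigenvalues of $\Gamma$ are at least $\varepsilon^{2t+1}$.

**Example 1 (The multiresolution estimator).** Split the sample into two halves. Divide the training half into a fixed number of nearly equal folds, enough for Steps 1 and 2.

**Step 1.** Replace each expectation (8) by an average over an unused fold. Whenever a previously defined function is needed, use an independent copy of its estimator, built from unused folds.

**Step 2.** Replace each $\Gamma^{-1}$ by the last iterate of
$$\hat\Lambda_0=\hat\Omega_0,\qquad \hat\Lambda_l=\hat\Lambda_{l-1}+\hat\Omega_l(\mathrm{Id}-\hat\Gamma_l\hat\Lambda_{l-1}),\qquad l=1,\dots,\lceil4/\eta\rceil .\tag{9}$$
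Each $\hat\Gamma_l$ is an empirical Gram matrix from a new fold. Each $\hat\Omega_l$ is the inverse of another such matrix, after its eigenvalues below $\varepsilon^{2t+1}$ have been raised to that value.

**Step 3.** Insert the resulting $(\hat\omega,\hat\theta)$ into (7) and evaluate it on the other half. Exchange the halves and repeat. Let $\hat\tau$ and $\hat{\mathbb V}$ be the mean and variance of the $n$ evaluated values.

### 3.3 Efficiency without rates for the weights

With $\sigma$ as in (2), put $\sigma'=(1-\eta)\{\sigma-\beta/(qJ)\}$. Taking $\eta$ small and $J$ large makes $\sigma'$ arbitrarily close to $\sigma$.

**Theorem 3.** *Under Assumptions 1–3, $|\bar\varphi|\le C$ and*
$$\hat\tau-\tau=(\mathbb P_n-\mathbb P)\bar\varphi+\mathrm{Rem}_n,\qquad \sup_{\mathbb P\in\mathcal P}\{\mathrm E(\mathrm{Rem}_n^2)\}^{1/2}\le C(n^{-\sigma'}+n^{-1/2-c}).$$
*If $\sigma'>1/2$, the following also hold.*

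*(a) At every $\mathbb P\in\mathcal P$, $\hat\tau-\tau=\mathbb P_n(\varphi-\tau)+o_{\mathbb P}(n^{-1/2})$. Hence $n^{1/2}(\hat\tau-\tau)$ is asymptotically normal, with variance equal to the nonparametric efficiency bound $\mathrm{var}(\varphi)$.*

*(b) For each $c_0>0$, Wald intervals with standard error $(\hat{\mathbb V}/n)^{1/2}$ have asymptotically nominal coverage, uniformly over the laws in $\mathcal P$ with $\mathrm E\{\mathrm{var}(Y^*\mid X,A=1)\}\ge c_0$.*

A product-rate argument multiplies the whole error of the weights by the whole error of the means. Our proof matches the errors scale by scale. The part of the outcome mean at scale $\ell_j$ has size about $\ell_j^\beta$, and the weights balance it up to a factor $b_j^\alpha$. The product $b_j^\alpha\ell_j^\beta$ is largest at $j=0$ or $j=J$. These two cases give the two terms of (2).

## 4 Lower bounds

### 4.1 The threshold

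Let $\mathcal R_n(\mathcal P)=\inf_{\tilde\tau}\sup_{\mathbb P\in\mathcal P}\mathrm E|\tilde\tau-\tau|$, where the infimum includes randomized estimators. Call a law a *simple trial* if $X$ is uniform, $Y_t$ is binary, and $e(X)$ and all response probabilities equal $1/2$.

All lower bounds in this section are proved within simple trials. In such trials, the difference of complete-case means estimates the effect under missingness at random at rate $n^{-1/2}$. The slower rates below are therefore due to the J2R estimand.

**Theorem 4.** *We have $\mathcal R_n(\mathcal P)\ge cn^{-1/2}$. In addition:*

*(a) for every $\delta>0$, $\mathcal R_n(\mathcal P)\ge c_\delta\,n^{-\beta/q-\delta}$;*

*(b) if $\alpha+\beta<D/2$, then $\mathcal R_n(\mathcal P)\ge c\,n^{-2(\alpha+\beta)/\{2(\alpha+\beta)+D\}}$.*

Part (a) uses moment matching, as in Wu and Yang (2016). Aronow and Lopatto (2026) apply that method to variance estimation under a rough design. Part (b) adapts the mixtures of Robins et al. (2009). Theorems 3 and 4 together give the following corollary.

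**Corollary 1.** *If $\sigma>1/2$, then $\mathcal R_n(\mathcal P)\asymp n^{-1/2}$. If $\sigma<1/2$, then $\mathcal R_n(\mathcal P)\ge n^{-1/2+c}$ for some $c>0$. If $\sigma=\beta/q\le1/2$, then $\mathcal R_n(\mathcal P)=n^{-\beta/q+o(1)}$.*

### 4.2 The role of smoothness in the past

One might expect Theorem 3 to extend to any model in which each visit is rough in only a few variables. One might also expect that Assumption 2 could be imposed on the propensity score in place of the outcome densities. The next theorem rules out both extensions.

**Theorem 5.**

*(a) Let $d=q=1$ and $t\ge3$. Let $\mathcal P'$ consist of the simple trials that satisfy Assumptions 1 and 3 and in which each $f_s^a(y\mid h)$ depends on $h$ only through $x$. If $\beta<t/4$, then $\mathcal R_n(\mathcal P')\ge n^{-1/2+c}$ for some $c>0$.*

*(b) Let $\mathcal P''$ consist of the simple trials that satisfy Assumptions 1 and 3 and in which $e(H_s)$ depends only on $Y_s$, for $1\le s\le T$. For every $\delta>0$, $\mathcal R_n(\mathcal P'')\ge c_\delta\,n^{-\beta/D-\delta}$.*

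In part (a), each outcome density is a function of just two scalars, yet the required smoothness grows linearly with $t$. The fine digits of $X$ act as a latent variable shared by all visits. In part (b), the propensity score and the response probability do not depend on the past at all, yet $\beta\ge D/2$ is necessary. The improvement in Theorem 3 thus uses a property of the outcome densities that these two nuisance functions do not reveal.

For illustration, take a continuous scalar score measured at baseline and at five follow-up visits, so that $D=5$. Under Assumptions 1–3 with $\alpha=2$, every $\beta>1/2$ permits efficient estimation. Uniform $n^{1/2}$-consistency requires $\beta\ge5/4$ in $\mathcal P'$ and $\beta\ge5/2$ in $\mathcal P''$.

## 5 Conclusion

Under Assumptions 1–3, efficient estimation of the J2R effect does not require any convergence rate for the post-baseline propensity score or the response probability. It is possible when $\beta>q/2$ and $\alpha+\beta>D/2$, and neither constant can be lowered.

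We do not settle whether the exact rate $n^{-1/2}$ is attainable at $\sigma=1/2$. When $(\alpha+\beta)/D<\min(1/2,\beta/q)$, our bounds show that it is unattainable, but they do not determine the minimax exponent. We also do not claim that $t/4$ is the exact threshold in Theorem 5(a).

The number of visits is fixed throughout, and the constants grow with it. The estimator in Example 1 uses many folds and is designed to establish attainability. We make no claim about its performance at the sample sizes of typical trials.

---

# Supplementary Materials

Web Appendix A proves Theorem 2, and Web Appendix B proves Theorem 3. Web Appendix C proves Theorems 1, 4 and 5.

## Web Appendix A: Proof of the calibration bound

We use two elementary facts.

**(F1)** If $\gamma\le r$, a function with bounded $\gamma$-Hölder norm is within $C\ell^\gamma$ of a Taylor polynomial of degree at most $r$ on each cube of side $\ell$. Bounded Hölder norms are preserved by sums, products, averages, and reciprocals of functions bounded away from zero.

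**(F2)** Let $\mathcal V$ be one of our piecewise polynomial spaces. Let $\Pi^\varrho$ be the $L_2(\varrho)$ projection onto $\mathcal V$, where $c\le\varrho\le C$. Then
$$\|\Pi^\varrho g\|_\infty\le C\|g\|_\infty,\qquad \|g-\Pi^\varrho g\|_\infty\le C\inf_{g'\in\mathcal V}\|g-g'\|_\infty .$$
Indeed, on each cell $\Pi^\varrho g=\psi^{\mathrm T}\{\mathrm{avg}(\varrho\psi\psi^{\mathrm T})\}^{-1}\mathrm{avg}(\varrho\psi g)$, where avg is the uniform average over the cell. The basis $\psi$ is bounded by rescaling to the unit cube, and the inverted matrix has eigenvalues at least $c$. The second bound follows by applying the first to $g-g'$.

**Proof of Theorem 2.** Let $p_s^a$ be the sub-density of $H_s$ on $\{A=a,R_{s+1}=1\}$. It is bounded above and away from zero. In this proof write $p^a=p_{s-1}^a$, $k=k_s$ and $\rho_j=kw^{(j)}-f$. Let $Q_j$ be the Lebesgue projection onto $\mathcal U_j$, applied in $y$ for each fixed $h$.

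Equation (3) says that $\tilde f_j$ is the $L_2(p^a)$ projection of $f$ onto $\mathcal V_j$. Since $p^a$ does not depend on $y$, it is also the projection of $Q_jf$. Replace $f(\cdot,y)$ by its Taylor polynomial on each history cube of side $b_j$, and apply $Q_j$. The result belongs to $\mathcal V_j$ and is within $Cb_j^\alpha$ of $Q_jf$. By (F2),
$$\|\tilde f_j-Q_jf\|_\infty\le Cb_j^\alpha.\tag{S1}$$

We prove by induction on $j$ that
$$\|Q_j\rho_j\|_\infty\le Cb_j^\alpha,\qquad\|c_j\|_\infty\le Cb_{j-1}^\alpha .\tag{S2}$$
The induction hypothesis makes $w^{(j-1)}$ bounded. For each $h$, let $c_j^*(h,\cdot)\in\mathcal U_j$ solve the exact conditional calibration equation
$$Q_j(kc_j^*+\rho_{j-1})=0.$$
On an outcome cube with basis $\psi$, put $\Sigma(h)=\mathrm{avg}_{y'}\{k(h,y')\psi(y')\psi(y')^{\mathrm T}\}$. Then
$$c_j^*(h,y)=\psi(y)^{\mathrm T}\,\mathrm{avg}_{y'}\Big[\big\{\Sigma(h)^{-1}f(h,y')-\Sigma(h)^{-1}k(h,y')\,w^{(j-1)}(h,y')\big\}\psi(y')\Big].\tag{S3}$$

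The eigenvalues of $\Sigma(h)$ are at least $\varepsilon^2$. By Cramer's rule and (F1), both $\Sigma^{-1}f(\cdot,y')$ and $\Sigma^{-1}k(\cdot,y')$ have bounded $\alpha$-Hölder norms, uniformly in $y'$. Replace them in (S3) by their Taylor polynomials on each history cube of side $b_j$. The history grids are nested, so $w^{(j-1)}(\cdot,y')$ is a polynomial of degree at most $(j-1)r$ on such a cube. The replacement therefore produces a member of $\mathcal V_j$ within $Cb_j^\alpha$ of $c_j^*$.

Equation (4) and the definition of $c_j^*$ give
$$\int p^0k(c_j-c_j^*)g=\int p^0(\tilde f_j-Q_jf)g,\qquad g\in\mathcal V_j.$$
Equivalently, $c_j=\Pi^{p^0k}\{c_j^*+(\tilde f_j-Q_jf)/k\}$. By (F2) and (S1),
$$\|c_j-c_j^*\|_\infty\le Cb_j^\alpha.\tag{S4}$$
Since $Q_j\rho_j=Q_j\{k(c_j-c_j^*)\}$, the first bound in (S2) follows.

Next, (S3) gives $\|c_j^*\|_\infty\le C\|Q_j\rho_{j-1}\|_\infty$. For $j=1$ this is at most $C=Cb_0^\alpha$. For $j\ge2$ we have $\mathcal U_j\subset\mathcal U_{j-1}$, so $Q_j\rho_{j-1}=Q_jQ_{j-1}\rho_{j-1}$, which is bounded by $Cb_{j-1}^\alpha$. Together with (S4), this proves the second bound in (S2).

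Because $J$ is fixed, $\bar w$ is bounded. The identity $\rho_J=\rho_j+k\sum_{i>j}c_i$ and (S2) give $\|Q_j\rho_J\|_\infty\le Cb_j^\alpha$, which implies (5).

Finally, $\|\bar w-c_1^*\|_\infty\le Cb_1^\alpha\to0$. For each $h$, the function $c_1^*(h,\cdot)$ is the $L_2\{k(h,\cdot)\}$ projection of $(f/k)(h,\cdot)$ onto $\mathcal U_1$. It converges to that function in $L_2$ because $\ell_1\to0$. Dominated convergence in $h$ completes the proof. ∎

## Web Appendix B: Proof of the efficiency result

### B.1 The population remainder

Let $\xi=(\xi_0,\dots,\xi_T,\xi_m)$ be a bounded perturbation of the means. Define
$$\zeta_s[\xi](h)=\int f_{s+1}^0(y\mid h)\,\xi_{s+1}(h,y)\,dy-\xi_s(h)\quad(s<T),\qquad \zeta_T[\xi]=-\xi_T,$$
$$\chi[\xi](x)=\mathrm E\Big\{\sum_{s=0}^TR_s(1-R_{s+1})\xi_s(H_s)\,\Big|\,X=x,A=1\Big\}-\xi_m(x).$$
For a collection of weights $\omega'=(v_1',W_0',\dots,W_T')$, put
$$B(\omega',\xi)=\int p\,e\,v_1'\,\chi[\xi]+\sum_{s=0}^T\int p_s^0\,W_s'\,\zeta_s[\xi].$$
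This form is bilinear, and Assumption 1 gives
$$|B(\omega',\xi)|\le C\min(\|\omega'\|_\infty\|\xi\|_1,\;\|\omega'\|_1\|\xi\|_\infty).\tag{S5}$$

**Lemma S1.** *For bounded $\omega'$ and $\xi$, $\mathrm E\{\varphi(\omega',\theta+\xi)\}-\tau=B(\omega'-\omega,\xi)$.*

*Proof.* By iterated expectations, the left side equals $\int p(\xi_m-\xi_0)+B(\omega',\xi)$. It suffices to show that this vanishes at $\omega'=\omega$.

Put $\nu_s=p_s^0W_s$, $\lambda_0=p\{1-\pi_1(1,\cdot)\}$, and $\lambda_s=p\,\pi_1(1,\cdot)f_1^{\rm on}\cdots f_{s-1}^{\rm on}f_s^{\rm off}$ for $s\ge1$. Since $p_s^0=(p/v_0)k_1\cdots k_s$, formula (6) gives
$$\nu_0=\lambda_0-p,\qquad\nu_s=\nu_{s-1}f_s^0+\lambda_s.$$
Telescoping yields $\sum_s\int\nu_s\zeta_s[\xi]=\int p\xi_0-\sum_s\int\lambda_s\xi_s$. Also $\int p\chi[\xi]=\sum_s\int\lambda_s\xi_s-\int p\xi_m$. Adding these gives $B(\omega,\xi)=\int p(\xi_0-\xi_m)$. ∎

The functions $\bar v_1$, $\bar v_0$ and $\bar\pi$ are weighted projections of $v_1$, $v_0$ and $\pi_1(1,\cdot)$. Conditional expectation is a contraction in the supremum norm. Hence (F1), (F2) and backward induction on $s$ give
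$$\|\bar v_1-v_1\|_\infty+\|\bar w_0-w_0\|_\infty\le Cb_J^\alpha,\qquad\|\bar\theta-\theta\|_\infty\le C\ell_J^\beta.\tag{S6}$$

The next lemma carries the balance from one visit to the whole history. It applies even when the dimension of $\mathcal S_j$ far exceeds $n$.

**Lemma S2.** *If $1\le j\le J$ and all components of $\xi$ belong to $\mathcal S_j$, then $|B(\bar\omega-\omega,\xi)|\le Cb_j^\alpha\|\xi\|_1$.*

*Proof.* Expand the difference of each product in (6) as
$$\prod_{u=0}^s\bar w_u-\prod_{u=0}^sw_u=\sum_{u=0}^s\Big(\prod_{i<u}\bar w_i\Big)(\bar w_u-w_u)\prod_{u<i\le s}w_i ,$$
where the labels on, off and ref are suppressed. The terms with $u=0$, and the term involving $\bar v_1-v_1$, satisfy the claimed bound by (S5), (S6) and $b_J\le b_j$.

For $u\ge1$, multiplication by $p_s^0$ turns each later factor $w_i$ into its target. Integration against $\zeta_s[\xi]$ then gives at most two integrals of the form
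$$\int F(h_{u-1})\,\rho(h_{u-1},y_u)\,\kappa(h_{s'})\,\xi_{s'}(h_{s'})\,dh_{s'},\qquad s'\in\{s,s+1\}.$$
Here $F$ is bounded, $\rho=k_u(\bar w_u-w_u)$ is the imbalance in (5), and $\kappa$ is a possibly empty product of targets from visits after $u$.

At each of those visits, $y_u$ is part of the past. By Assumption 2, $\kappa$ therefore has bounded $\alpha$-Hölder norm in $y_u$ when all other variables are fixed. Fix those variables, and let $\kappa^\circ$ be the piecewise Taylor polynomial of $\kappa$ in $y_u$ with mesh $\ell_j$. Then $|\kappa-\kappa^\circ|\le C\ell_j^\alpha$, and $\kappa^\circ\xi_{s'}$ belongs to $\mathcal U_j$ as a function of $y_u$. Theorem 2 gives
$$\left|\int\rho\,\kappa\,\xi_{s'}\,dy_u\right|\le C(b_j^\alpha+\ell_j^\alpha)\int|\xi_{s'}|\,dy_u .$$
Use $\ell_j\le b_j$ and integrate over the remaining variables. ∎

**Lemma S3.** $|B(\bar\omega-\omega,\bar\theta-\theta)|\le Cn^{-\sigma'}$.

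*Proof.* By (F1), choose $\theta^{[j]}$ with components in $\mathcal S_j$ and $\|\theta^{[j]}-\theta\|_\infty\le C\ell_j^\beta$. Write
$$\bar\theta-\theta=(\bar\theta-\theta^{[J]})+\sum_{j=1}^{J-1}(\theta^{[j+1]}-\theta^{[j]})+(\theta^{[1]}-\theta).$$
The first term has components in $\mathcal S_J$. The $j$th summand has components in $\mathcal S_j$, because $\mathcal S_{j+1}\subset\mathcal S_j$. Apply Lemma S2 to these terms, using (S6) for the first, and apply (S5) to the last term. Since $b_0=1$, the total is at most
$$C\Big(b_J^\alpha\ell_J^\beta+\sum_{j=0}^{J-1}b_j^\alpha\ell_{j+1}^\beta\Big)\le CN^{(D-q)\beta}\max_{0\le j\le J}b_j^\alpha\ell_j^\beta .$$
The logarithm of $b_j^\alpha\ell_j^\beta$ is affine in $j$. The maximum is therefore $\max\{K^{-\beta/q},K^{-(\alpha+\beta)/D}\}=K^{-\sigma}$. Finally, $N^{(D-q)\beta}\le K^{\beta/(qJ)}$ and $K\asymp n^{1-\eta}$. ∎

### B.2 The sampling error

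We use the inequalities of Bernstein, Rosenthal and Efron–Stein; see Boucheron et al. (2013). Write $Z_n=O_*(a_n)$ if every fixed moment of $|Z_n|/a_n$ is bounded uniformly in $n$ and $\mathbb P\in\mathcal P$. By Hölder's inequality, such bounds can be multiplied without independence.

Let $\hat g^{(i)}$ be the estimator $\hat g$ recomputed after training observation $i$ is replaced by an independent copy. We say that $\hat g$ *tracks* a uniformly bounded nonrandom function $g$, which may depend on $n$ and $\mathbb P$, if

- **(T1)** $\|\mathrm E\hat g-g\|_\infty\le C/n$;
- **(T2)** $\|\hat g-g\|_\infty=O_*(n^{-\eta/4})$;
- **(T3)** $\|\hat g-\hat g^{(i)}\|_1=O_*(1/n)$, uniformly in $i$.

For vectors and matrices, these conditions apply entrywise.

**Lemma S4.** *The estimators $\hat\omega$ and $\hat\theta$ are independent, and they track $\bar\omega$ and $\bar\theta$.*

*Proof.* They use disjoint folds, so they are independent. They are built from known bounded functions by a fixed number of operations. We show that each operation preserves tracking.

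*Sums and products.* Condition (T2) implies $\|\hat g\|_\infty=O_*(1)$. Hence sums and products preserve (T2) and (T3). They preserve (T1) because the factors of each product are independent.

*Cell averages.* Let $\hat{\mathcal A}$ be the empirical version of (8), computed on a fold of size $n'\asymp n$ that is independent of $\hat g$. Assumption 1 gives $\mathrm E\{\Xi|g(Z')|\}\le C\|g\|_1$ and $\|\mathcal Ag\|_\infty\le C\|g\|_\infty$. Condition (T1) follows from $\mathrm E(\hat{\mathcal A}\hat g)=\mathcal A(\mathrm E\hat g)$.

Given $\hat g$, the summands for one cell are bounded by $K\|\hat g\|_\infty$ and have variance at most $CK\|\hat g\|_\infty^2$. Bernstein's inequality and a union bound over at most $K$ cells give
$$\|(\hat{\mathcal A}-\mathcal A)\hat g\|_\infty=O_*\{(K\log n/n)^{1/2}\}.$$
Since $K\le n^{1-\eta}$ and $\|\mathcal A(\hat g-g)\|_\infty\le C\|\hat g-g\|_\infty$, condition (T2) follows.

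For (T3), suppose first that $i$ is in the averaging fold. The $L_1$ change is then at most $2\|\hat g\|_\infty/n'$. Otherwise, put $\Delta=\hat g-\hat g^{(i)}$. The $L_1$ change is at most the fold average of $\Xi|\Delta(Z')|$. Given $\Delta$, Rosenthal's inequality for nonnegative summands bounds the $l$th moment of this average by
$$C_l(\|\Delta\|_1+\|\Delta\|_\infty/n')^l.$$
Both terms in parentheses are $O_*(1/n)$, so (T3) holds.

*Inverses.* By the previous step, $\hat\Gamma_l$ tracks $\Gamma$, and it is exactly unbiased. Raising the eigenvalues is the Frobenius projection onto a convex set that contains $\Gamma$. Inversion is Lipschitz on that set. Hence $\hat\Omega_l$ satisfies (T2) and (T3) for $\Gamma^{-1}$. By (9), so does every $\hat\Lambda_l$. Independence gives
$$\mathrm E\hat\Lambda_l-\Gamma^{-1}=\{\mathrm{Id}-(\mathrm E\hat\Omega_l)\Gamma\}(\mathrm E\hat\Lambda_{l-1}-\Gamma^{-1}).$$
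The first factor is uniformly $O(n^{-\eta/4})$. After $\lceil4/\eta\rceil$ iterations, (T1) holds. ∎

### B.3 Proof of Theorem 3

Fix a training half, and let $\hat\varphi=\varphi(\hat\omega,\hat\theta)$. By Lemma S1, its conditional bias is $\hat B=B(\hat\omega-\omega,\hat\theta-\theta)$. Bilinearity and Lemmas S3 and S4 give
$$\mathrm E\hat B=B(\bar\omega-\omega,\bar\theta-\theta)+O(n^{-1})=O(n^{-\sigma'}+n^{-1}).$$

We next bound the variance of $\hat B$. If observation $i$ is used for the weights, replacing it changes $\hat B$ by at most
$$C\|\hat\omega-\hat\omega^{(i)}\|_1\|\hat\theta-\theta\|_\infty=O_*\{n^{-1}(n^{-\eta/4}+\ell_J^\beta)\}.$$
If it is used for the means, then $\hat\theta-\hat\theta^{(i)}$ has components in $\mathcal S_J$. By (S5) and Lemma S2, the change is at most
$$C(\|\hat\omega-\bar\omega\|_\infty+b_J^\alpha)\|\hat\theta-\hat\theta^{(i)}\|_1=O_*\{n^{-1}(n^{-\eta/4}+b_J^\alpha)\}.$$
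The Efron–Stein inequality $\mathrm{var}(\hat B)\le\frac12\sum_i\mathrm E(\hat B-\hat B^{(i)})^2$ now gives $\mathrm{var}(\hat B)\le Cn^{-1-2c}$ for some $c>0$.

By (T2), $\|\hat\varphi-\bar\varphi\|_\infty=O_*(n^{-\eta/4})$. The conditionally centered average of $\hat\varphi-\bar\varphi$ over the evaluation half therefore has root mean square $O(n^{-1/2-\eta/4})$. Combining the two halves proves the expansion. The function $\bar\varphi$ is bounded by Theorem 2 and (S6).

At a fixed law, Theorem 2 and (S6) also give $\bar\varphi\to\varphi$ in $L_2(\mathbb P)$. Thus $(\mathbb P_n-\mathbb P)(\bar\varphi-\varphi)=o_{\mathbb P}(n^{-1/2})$, which proves (a).

For (b), conditioning on $(X,A)$ and using (S6) gives, uniformly,
$$\mathrm{var}(\bar\varphi)\ge\mathrm E\{e(X)\,\bar v_1^2\,\mathrm{var}(\bar Y^*\mid X,A=1)\}\ge c_0-o(1).$$
Since $\bar\varphi$ is bounded, the Berry–Esseen theorem applies uniformly to $(\mathbb P_n-\mathbb P)\bar\varphi$. Chebyshev's inequality and the bound on $\hat\varphi-\bar\varphi$ give $\hat{\mathbb V}-\mathrm{var}(\bar\varphi)\to0$ in probability, also uniformly. Together with the remainder bound, this proves (b). ∎

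## Web Appendix C: Proof of the lower bounds

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Theorem 2.15) in the following form. Suppose that two priors give probability tending to one to two subsets of the model on which the values of $\tau$ lie on opposite sides of an interval of length $\delta_n$. Suppose also that the total variation distance between their $n$-sample mixtures is at most $1/2+o(1)$. Then the minimax risk is at least $c\delta_n$.

To check smoothness, we use the following consequence of the mean value theorem. If $\ell\le1$ and the derivatives of each order $i\le\lceil\gamma\rceil$ are bounded by $a\ell^{\gamma-i}$, then the $\gamma$-Hölder norm is at most $Ca$.

For an integer $M$, define a random function $\varsigma_M$ of the first coordinate of $y_T$ as follows. Divide $[0,1]$ into $M$ equal intervals and give each an independent uniform sign. Set $\varsigma_M$ equal to that sign on the left half of the interval and to its negative on the right half.

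### C.1 Proof of Theorem 1

Let $\zeta=\frac14\sum_{l\ge1}l^{-2}\varsigma_{2^l}$, with independent levels, so that $|\zeta|<1/2$. Take
$$f_T^1=1+\zeta,\qquad\pi_t(a,\cdot)=(1+\zeta)/2.$$
Let all other densities be uniform, and let $e(X)$ and all other response probabilities be $1/2$. Let $Y_t$ be an independent Bernoulli$(1/2)$ variable. Every such law is in $\mathcal P$, and $e(H_T)=(1+\zeta)/(2+\zeta)$. After truncation, an estimator of either nuisance function gives an estimator $\hat\zeta$ whose $L_2$ error is larger by at most a constant factor.

Choose $l$ with $4n\le2^l<8n$. At least $3n$ intervals at level $l$ contain no observation. The likelihood does not involve their signs, so these signs remain independent and uniform given the data. With probability tending to one, at least $n$ of them disagree with the sign of the corresponding Haar coefficient of $\hat\zeta$. Bessel's inequality then gives
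$$\|\hat\zeta-\zeta\|_2^2\ge n2^{-l}(4l^2)^{-2}\ge c(\log n)^{-4}.$$

Consequently, the prior average of the probability that either nuisance error is below $c(\log n)^{-2}$ tends to zero. By Fatou's lemma, this probability has lower limit zero for some fixed choice of all the signs. That law proves the theorem. ∎

### C.2 Proof of Theorem 4

Consider simple trials with $f_s^a=1$ for $s<T$. Let the treated endpoint be an independent Bernoulli$(1/2)$ variable, and let $\mu_T=1/2+\Delta$. Direct calculation gives
$$\mu_s=\tfrac12+\int f_T^0\Delta\,dy_{s+1}\cdots dy_T\quad(s<T),$$
$$m=\mu_0+2^{-t}\int(f_T^1-2f_T^0)\Delta\,dy_1\cdots dy_T,\qquad\tau=2^{-t}\int(f_T^1-2f_T^0)\Delta\,dh_T.\tag{S7}$$
Taking $f_T^a=1$ and $\Delta=\pm cn^{-1/2}$ gives the bound $cn^{-1/2}$ by the two-point method.

Both remaining constructions divide the sample space into $\{R_T=0\}$ and $G$ cells. Each cell has a fixed probability of at most $1/G$. The conditional law within cell $j$ depends only on that cell's parameter, and the parameters are independent under each prior. Given the subjects' cell labels, each mixture therefore factorizes over the cells.

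**Part (a).** Divide the range of $y_T$ into $G$ equal cubes, and halve each along its first coordinate. Let $\kappa_j$ equal $1$ on the left half of cube $j$, $-1$ on its right half, and zero elsewhere. Let $\phi_j$ be the rescaling of a fixed nonzero, infinitely differentiable bump $0\le\phi\le1$ supported in the interior of the left half. For $u_j\in[0,1/8]$, set
$$f_T^1=1,\qquad f_T^0=1+\sum_ju_j\kappa_j,\qquad\Delta=cG^{-\beta/q}\sum_j\frac{\phi_j}{1+u_j}.\tag{S8}$$
The densities do not depend on the past. The functions $m$ and $\mu_s$ for $s<T$ are constant. For small $c$, $\mu_T$ is $\beta$-smooth. These laws therefore lie in $\mathcal P$.

The product $f_T^0\Delta$ does not depend on the $u_j$. Hence the likelihood of one observation in cell $j$ is affine in $u_j$. By (S7), for some $c'>0$,
$$\tau=c'G^{-\beta/q}\Big\{\frac1G\sum_j\frac1{1+u_j}-2\Big\}.$$

Fix an integer $r_0\ge1$. Draw the $u_j$ independently as $i/\{8(r_0+1)\}$, where $i$ is Binomial$(r_0+1,1/2)$. Under one prior $i$ is conditioned to be even, and under the other it is conditioned to be odd. The difference between the two expectations of a function is a nonzero multiple of its finite difference of order $r_0+1$. Thus the first $r_0$ moments agree. The means of $1/(1+u_j)$ differ, because every derivative of $1/(1+u)$ has a constant, nonzero sign. By Chebyshev's inequality, the priors separate $\tau$ by $c_{r_0}G^{-\beta/q}$ with probability tending to one.

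If every cell contains at most $r_0$ subjects, the two conditional mixtures coincide. The total variation distance is therefore at most $G(n/G)^{r_0+1}$. This tends to zero for $G\asymp n^{1+2/r_0}$. Taking $r_0$ large proves (a).

**Part (b).** Divide $[0,1]^D$ into $G$ equal cubes. Let $\phi_j$ be the rescaling to cube $j$ of a fixed nonzero, infinitely differentiable function $\phi$ supported in the open unit cube, with $|\phi|\le1$ and $\int\phi\,dy_T=0$. For independent uniform signs $\lambda_j$, set
$$f_T^0=1,\qquad f_T^1=1+a\sum_j\lambda_j\phi_j,\qquad\Delta=\pm b\sum_j\lambda_j\phi_j,$$
where $a=cG^{-\alpha/D}$ and $b=cG^{-\beta/D}$. The sign $\pm$ distinguishes the two priors.

By (S7), $\mu_s=1/2$ for $s<T$. The function $m-1/2$ is a sum of disjoint bumps of height $O(ab)$ and width $G^{-1/D}$. The laws thus lie in $\mathcal P$ for small $c$, and $\tau=\pm2^{-t}ab\int\phi^2$.

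Relative to $a=b=0$, an observation in cell $j$ has likelihood $1+\lambda_jz$, where
$$z=\phi_j(H_T)\{aA\pm2b(1-A)R_t(2Y_t-1)\},\qquad|z|\le1/2 .$$
For $l$ observations in the cell, the mixture likelihood is $\sum_{|S|\text{ even}}\prod_{i\in S}z_i$, and it is at least $2^{-l}$. A summand depends on the sign $\pm$ only if $S$ contains an odd number of subjects from each group. The two likelihoods therefore agree for $l\le1$ and differ by at most $2^{l+2}ab$ otherwise. Their squared Hellinger distance is at most $C8^la^2b^2\,1(l\ge2)$.

A cell contains $l$ subjects with probability at most $(n/G)^l/l!$. Squared Hellinger distance is subadditive over products. For $G\ge n$, the full squared distance is thus at most $Cn^2a^2b^2/G$. Take $G$ to be the smallest $D$th power of an integer with
$$G\ge n^{2D/\{2(\alpha+\beta)+D\}}.$$
Then $G\ge n$, and the bound is at most $Cc^4$. For small $c$, the minimax risk is at least a constant multiple of $ab$. This proves (b). ∎

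### C.3 Proof of Theorem 5

Both parts hide information in very small intervals, in the manner of Robins and Ritov (1997). Part (a) also uses a second moment calculation for sparse alternatives, as in Baraud (2002).

**Part (a).** Put
$$G=\lceil(16n)^{1/T}\rceil,\qquad S=\lceil(n/G)^{1/2}\rceil,\qquad b=\min\{1/4,\;G^{-\beta}S^{1/2}/\log n\}.$$
Since $T\ge2$, we have $n\le GS^2\le4n$ for large $n$. For $j\in\{1,\dots,G\}^T$, let $\phi_j(y)=\prod_{s=1}^T\sin(2\pi j_sy_s)$. These functions are orthogonal, with squared norm $2^{-T}$. Fix $S$ disjoint groups of indices, each of size $\lfloor G^T/S\rfloor$.

Divide the range of $x$ into $G$ equal blocks. For block $i$ and group $l$, independently draw a uniform index $j(i,l)$ from the group and a uniform sign $\lambda_{il}$. Let $\chi_i$ be the rescaling to block $i$ of a fixed nonzero, infinitely differentiable bump $0\le\chi\le1$ supported in $(0,1)$. Define
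$$F_i(y)=\frac1S\sum_{l=1}^S\lambda_{il}\phi_{j(i,l)}(y),\qquad\mu_T=\frac12+b\sum_i\chi_i(x)F_i(y).$$
Take $f_s^0=1$ for all $s$, and let the treated endpoint be an independent Bernoulli$(1/2)$ variable.

Subdivide each block into $n^3$ equal intervals. For each small interval in block $i$, independently draw a uniform group $l$. Then draw signs $\epsilon_1,\dots,\epsilon_T$ uniformly subject to $\prod_s\epsilon_s=\lambda_{il}$. For $x$ in that interval, set
$$f_s^1(y_s\mid x)=1+\tfrac12\epsilon_s\sin\{2\pi j_s(i,l)y_s\}.$$

*Membership in the model.* We have $\mu_s=1/2$ for $s<T$. Only the full product of sines in $\prod_sf_s^1$ has a nonzero inner product with $F_i$. Whatever the labels of the small intervals,
$$m(x)=\tfrac12+2^{-t}4^{-T}\frac bS\sum_i\chi_i(x),\qquad\tau=2^{-t}4^{-T}\frac bS\int\chi.$$
The function $m$ is $\beta$-smooth because $G^\beta b/S\to0$.

For $\mu_T$, condition on the indices and apply Hoeffding's inequality to the signs $\lambda_{il}$ on a grid of mesh $n^{-2}$ in $y$. The derivatives of $F_i$ of order $u$ are Lipschitz with constant $CG^{u+1}$. A union bound therefore shows that, with probability tending to one, they are bounded everywhere by $CG^u(\log n/S)^{1/2}$ for all $i$ and all $u\le\lceil\beta\rceil$. On this event, the $\beta$-Hölder norm of $\mu_T-1/2$ is at most $C(\log n)^{-1/2}$. The prior thus gives $\mathcal P'$ probability tending to one.

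*Indistinguishability.* Let $\mathbb P_0$ be the simple trial with uniform densities and independent Bernoulli$(1/2)$ endpoints. It belongs to $\mathcal P'$ and has $\tau=0$.

With probability $1-O(1/n)$, no two subjects share a small interval. On that event, averaging over the labels of the small intervals gives a product likelihood. Every proper subset of $\epsilon_1,\dots,\epsilon_T$ consists of independent uniform signs. Relative to $\mathbb P_0$, the factor for a subject in block $i$ is therefore
$$\Lambda=1+F_i(Y_1,\dots,Y_T)\{2^{-T}AR_T+2b\chi_i(X)(1-A)R_t(2Y_t-1)\}.$$
Our mixture is consequently within $O(1/n)$ in total variation of the mixture of these product laws over $(j,\lambda)$.

For two independent draws $(j,\lambda)$ and $(j',\lambda')$, orthogonality gives
$$\mathrm E_0(\Lambda\Lambda')=1+\frac{c_n}{GS^2}\sum_{i,l}\lambda_{il}\lambda_{il}'\,1\{j(i,l)=j'(i,l)\},$$
where $c_n\in[0,1]$ is nonrandom. The summands are independent, and $nc_n\le GS^2$. The second moment of the mixture likelihood is thus at most
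$$\left(1+\frac{\cosh1-1}{\lfloor G^T/S\rfloor}\right)^{GS}\le\exp(2GS^2/G^T)\le\exp(1/2).$$
The total variation distance from $\mathbb P_0^n$ is at most $\frac12\{\exp(1/2)-1\}^{1/2}+o(1)<1/2$. Hence
$$\mathcal R_n(\mathcal P')\ge c\,\frac bS\ge c\,n^{-1/2}\min\{G^{1/2},\;G^{t/4-\beta}/\log n\}.$$
Since $G\asymp n^{1/T}$ and $\beta<t/4$, this proves (a).

**Part (b).** Repeat construction (S8) with $G$ cubes of $[0,1]^D$ and amplitude $cG^{-\beta/D}$. Halve the cubes along the first coordinate of $y_T$, and write $u=\sum_ju_j\kappa_j$. Call the laws with $f_T^0=1+u$ and $f_T^1=1$ the auxiliary laws. For $G\asymp n^{1+2/r_0}$, the argument for Theorem 4(a) gives two priors on the auxiliary laws. They separate $\tau$ by $c_{r_0}G^{-\beta/D}$, and the distance between their mixtures tends to zero.

We now imitate the auxiliary laws inside $\mathcal P''$. Let $M$ be a multiple of $2G^{1/D}$, and draw $\varsigma=\varsigma_M$ independently of the $u_j$. Keep $\Delta$, and set
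$$f_T^0=1+u-2u\varsigma,\qquad f_T^1=(1+\varsigma/2)f_T^0=1+(1-3u)\varsigma/2 .$$
Both are conditional densities with values in $[1/4,2]$. Their ratio depends only on $y_T$, and so does $e(H_T)$. The earlier propensity scores equal $1/2$.

Within each cube, neither density depends on $h_{T-1}$, and $\Delta$ vanishes near the cube boundaries. Thus $h\mapsto f_T^a(y\mid h)\Delta(h,y)$ has $\beta$-Hölder norm at most $Cc$ for every $y$. By (S7), Assumption 3 holds for small $c$. These laws therefore belong to $\mathcal P''$.

Fix $n$ and let $M\to\infty$. By the uniform continuity of $\Delta$, the value of $\tau$ converges to its auxiliary value, uniformly in the $u_j$ and the signs. Each subject's likelihood is affine in $\varsigma$ and equals the auxiliary likelihood when $\varsigma$ is replaced by zero. After averaging over the signs, the two sample densities therefore agree whenever no two subjects share one of the $M$ intervals. Their total variation distance is at most $Cn^2/M$. Choosing $M$ sufficiently large for each $n$ gives
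$$\mathcal R_n(\mathcal P'')\ge c_{r_0}\,n^{-(1+2/r_0)\beta/D}.$$
Taking $r_0$ large proves (b). ∎
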